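\documentclass[11pt,a4paper]{article}
\usepackage[margin=3.0cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage{array}
\usepackage[hidelinks]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\nm}[1]{\lVert #1\rVert}
\newcommand{\ol}[1]{\overline{#1}}
\newcommand{\runin}[1]{\par\medskip\noindent\textbf{#1}\enspace\ignorespaces}
\newcommand{\keybox}[1]{\noindent\fbox{\begin{minipage}%
{\dimexpr\linewidth-2\fboxsep-2\fboxrule\relax}\small #1\end{minipage}}}

\title{\bfseries One norm identity gives the shot cost of a quantum model's
Fisher matrix}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
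The shot cost of a quantum model's empirical Fisher matrix follows from the norm of
an outer product. Sulimov and Lehmann showed that the mean-square error of the
parameter-shift estimate of this matrix is a polynomial in the inverse shot count,
found its leading order, and gave an unbiased variant with the same leading
fluctuation. They use a separate calculation for each statement. We obtain all three
from one identity, which reduces the problem to the variance of the square of a
scalar. The resulting formula is a sum of non-negative terms, so their approximate
cost law becomes a two-sided inequality with absolute constants. The inequality
confirms their shot budget at high precision and for large minibatches, and shows
that a third term is needed in between. We also prove their optimality theorem,
including adaptive and collective measurements, from Pythagoras' theorem, the
Cauchy--Schwarz inequality and an average over a cube.
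\end{abstract}

\section*{Introduction}

The gradients of a variational quantum model are measured, and so they are noisy.
Capacity measures such as the effective dimension~\cite{abbas} are computed from
averages of outer products of these gradients and inherit the noise. Sulimov and
Lehmann~\cite{SL} showed on hardware that it can reverse a comparison between a
quantum and a classical model. Their main theorem gives the error of the estimated
empirical Fisher matrix exactly and converts it into a number of shots. Their second
theorem says that no other way of measuring the same circuits is asymptotically more
accurate.

This paper gives simpler proofs of both theorems. It rests on the fact that the
Frobenius norm of $xx\T$ is $|x|^{2}$: an error measured in that norm depends only on
the second-moment matrix of the estimated gradient and on the variance of its squared
length. We draw three things from this. First, the exact error, its leading order and
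the unbiased split-shot estimate come out of one computation (Theorem~1a,b). Second,
no term of the result is negative, so the cost law can be proved with explicit error
bounds and its range determined (Theorem~1c). Third, the same formulas supply the
attainment half of the optimality theorem, whose lower bound we prove directly
(Theorem~2). No lemma of Ref.~\cite{SL} and no statistical lower bound is assumed.
Box~1 fixes the vocabulary.

\begin{figure}[tbp]
\keybox{\textbf{Box 1. Vocabulary.}\par\smallskip
\textit{Configuration.} A circuit with its input and all its angles fixed. Each sample
has $1+2p$ of them: the unshifted circuit, and for each of the $p$ angles the two
circuits with that angle changed by $\pm\pi/2$.\par\smallskip
\textit{Shot.} One preparation and readout of a configuration. Different shots are
independent.\par\smallskip
\textit{Risk.} The expected squared Frobenius distance between an estimate and the
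true matrix. The relative risk is the risk divided by the squared norm of the true
matrix.\par\smallskip
\textit{Strategy.} Any procedure that requests copies of the configuration states,
possibly in response to earlier outcomes, stores and measures them in any way, and
stops with probability one.}
\end{figure}

Three lines of earlier work are closest. The first is Ref.~\cite{SL}, the only proof
of these theorems that we know. The two theorems, the estimators and the curves of
states used for the lower bound are taken from it. It builds on the variance of
products~\cite{goodman}, U-statistics~\cite{hoeffding} and quantum semiparametric
estimation~\cite{tsang}; a related cost analysis for the metric tensor is in
Ref.~\cite{vanstraaten}. The second is covariance estimation, where
$\E\nm{xx\T-\E xx\T}^{2}=\E|x|^{4}-\nm{\E xx\T}^{2}$ is a standard identity, used for
example by Puchkin, Noskov and Spokoiny~\cite{puchkin}. Our contribution to Theorem~1
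is to run the whole proof through it. The third concerns lower bounds. Ref.~\cite{SL}
combines the Braunstein--Caves inequality~\cite{braunstein} with the multivariate van
Trees inequality~\cite{gilllevit}, a route used by Gill and Massar~\cite{gillmassar}
for state estimation. We return to the older idea of integrating a Cram\'er--Rao
inequality in which the bias is kept, as did Hodges and Lehmann~\cite{hodges} and
Chernoff~\cite{chernoff}; Wolfowitz~\cite{wolfowitz} treated random sample sizes.
The classical one-parameter case of our Eq.~\eqref{eq:finite} is the bound that
Young~\cite[Example~3]{young} obtains from an augmented van Trees inequality. The
Cauchy--Schwarz step is Helstrom's~\cite{helstrom}, and purification is an
established way to bound quantum Fisher information, also for adaptive
schemes~\cite{fujiwara,demkowicz}.

\section*{Results}

\subsection*{What is the error of the estimated matrix?}

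The setting is that of Ref.~\cite{SL}. The model outputs the expectation of
$f=n^{-1}\sum_{q}Z_{q}$ on $n$ qubits and is trained under squared loss. Sample $i$ of
a minibatch of size $B$ has label $y_{i}$, residual $r_{i}$, output gradient
$d_{i}\in\mathbb{R}^{p}$, signal $G_{i}=|d_{i}|^{2}$ and loss gradient
$g_{i}=2r_{i}d_{i}$. The matrix to be estimated is $F=B^{-1}\sum_{i}g_{i}g_{i}\T\ne0$.
A shot of configuration $c\in\{i0,\,ij+,\,ij-\}$ has mean $\mu_{c}$ and variance
$V_{c}$. By the parameter-shift rule~\cite{mitarai},
\begin{equation}
  r_{i}=\mu_{i0}-y_{i},\qquad d_{ij}=\tfrac12(\mu_{ij+}-\mu_{ij-}).
  \label{eq:shift}
\end{equation}

Give every configuration $S$ shots, $B(1+2p)S$ in all. Replacing the means in
Eq.~\eqref{eq:shift} by sample means gives estimates $a_{i}$ of $r_{i}$ and $b_{ij}$
of $d_{ij}$, with variances
\[
  \tau_{i}=V_{i0}/S,\qquad \omega_{ij}=(V_{ij+}+V_{ij-})/(4S).
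\]
Put $\hat g_{i}=2a_{i}b_{i}$, $\alpha_{i}=r_{i}^{2}+\tau_{i}$ and
$W_{i}=\operatorname{diag}_{j}(\omega_{ij})$. The \emph{standard} estimator of $F$
averages $\hat g_{i}\hat g_{i}\T$. The \emph{split-shot} estimator, for even $S$,
forms one gradient estimate from each half of the shots and averages their
symmetrised outer products.

The cost law uses a few averages over samples, denoted by a bar:
\[
  G=\ol{G_{i}},\quad
  G'=\frac{\ol{r_{i}^{2}G_{i}}}{\ol{r_{i}^{2}}},\quad
  G''=\frac{\ol{r_{i}^{4}G_{i}}}{\ol{r_{i}^{4}}},\quad
  h=\frac{G\,\ol{r_{i}^{4}G_{i}}}{\bigl(\ol{r_{i}^{2}G_{i}}\bigr)^{2}},\quad
  \kappa=\frac{\nm{F}}{\tr F},
\]
and $\ell=\ol{r_{i}^{2}}\min(1,G'/G)$. When the signals are equal, $G=G'=G''$ and
$\ell$ is the mean loss.

\runin{Theorem 1 (risk and shot budget).}
\textbf{(a)} Each $\hat g_{i}$ is unbiased. The standard estimator has bias $D$ and
risk $R$ given by
\begin{equation}
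\begin{aligned}
  R&=\nm{D}^{2}+\frac{16}{B^{2}}\sum_{i}(P_{i}+Q_{i}),\qquad
  D=\frac4B\sum_{i}\bigl(\alpha_{i}W_{i}+\tau_{i}d_{i}d_{i}\T\bigr),\\
  P_{i}&=\alpha_{i}^{2}\sum_{j\ne j'}
        \bigl(2d_{ij}^{2}+\omega_{ij}\bigr)\omega_{ij'},\\
  Q_{i}&=\Var(a_{i}^{2})\,(G_{i}+\tr W_{i})^{2}
        +\E[a_{i}^{4}]\sum_{j}\Var(b_{ij}^{2}).
\end{aligned}
\label{eq:exact}
\end{equation}
This is a polynomial of degree at most six in $1/S$. Its coefficients depend only on
the labels and on the first four cumulants of one shot of each configuration.

\smallskip\noindent
\textbf{(b)} The split-shot estimator is unbiased, and its risk is a polynomial of
degree at most four in $1/S$. This risk and the fluctuation $R-\nm{D}^{2}$ of the
standard estimator both equal $\sum_{c}A_{c}V_{c}/S+O(1/(BS^{2}))$, where
\begin{equation}
  A_{i0}=\frac{64r_{i}^{2}G_{i}^{2}}{B^{2}},\qquad
  A_{ij\pm}=\frac{8r_{i}^{4}(G_{i}+d_{ij}^{2})}{B^{2}}.
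  \label{eq:A}
\end{equation}

\smallskip\noindent
\textbf{(c)} Let $V>0$ be a reference variance, and let $\eta\le\frac12$ be an upper
bound on $1/p$, on every $|V_{c}/V-1|$ and on every $G_{i}/(\sqrt p\,\ell)$. Let
$S_{0}$ be the maximum of $V/(\eta\ell)$ and the single-shot excess kurtoses
$k_{4,c}/V_{c}^{2}$. Put
\begin{equation}
  \Phi(S)=\frac{pVh}{\kappa^{2}GBS}\Bigl(1+\frac{pV}{4G''S}\Bigr)
          +\frac{pV^{2}}{4\kappa^{2}G'^{2}S^{2}}.
  \label{eq:cost}
\end{equation}
Then $R/\nm{F}^{2}\ge(1-\eta)^{3}\Phi(S)$ for every $S$, and
$R/\nm{F}^{2}\le(1+C\eta)\Phi(S)$ for $S\ge S_{0}$, with $C$ an absolute constant.
Relative risk $\eps^{2}$ therefore requires $S\ge S_{\eps}/C$ and is reached once
$S\ge\max(S_{0},CS_{\eps})$, where
\begin{equation}
  S_{\eps}=\frac{pVh}{\eps^{2}\kappa^{2}GB}+\frac{\sqrt p\,V}{\eps\kappa G'}
          +\frac{pV}{\eps\kappa}\sqrt{\frac{h}{BGG''}}.
  \label{eq:shots}
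\end{equation}

\subsection*{Where does the two-term budget hold?}

Parts (a) and (b) need no further hypotheses. They contain all that Ref.~\cite{SL}
derives for its Theorem~1 before approximating; in particular, Eq.~\eqref{eq:exact} is
the value of the sum over matrix entries in its Eq.~(8). That paper then treats the
variances as equal, keeps the highest order in $p$, and drops a remainder
$O(1/(BS^{2}))$. The result is
\begin{equation}
  \frac{R}{\nm{F}^{2}}\simeq\frac{pV}{\kappa^{2}GS}
      \Bigl(\frac hB+\frac{V}{4GS}\Bigr),\qquad
  S=\Theta\Bigl(\frac{pVh}{\eps^{2}\kappa^{2}GB}
      +\frac{\sqrt p\,V}{\eps\kappa G}\Bigr).
  \label{eq:SL}
\end{equation}
Methods recovers this from (a) and (b) in two lines.

Part (c) says what the signs $\simeq$ and $\Theta$ mean. The numbers $\eta$ and
$S_{0}$ measure the approximations just listed, and two refinements appear. The signal
in the bias term is the weighted mean $G'$, which equals $G$ when signals and squared
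residuals are uncorrelated across samples. The dropped remainder gives the factor
$1+pV/(4G''S)$, which tends to one as $S$ grows, and with it the third term of
$S_{\eps}$. That term is at most the first when $B\le hG''/(\eps^{2}\kappa^{2}G)$,
hence for every fixed model as $\eps\to0$. It is at most the second when
$B\ge hpG'^{2}/(GG'')$. The two-term budget holds in both ranges.

Between these ranges it can fail, so the $\Theta$ in Eq.~\eqref{eq:SL} is not uniform
in $p$ and $B$. Take $p$ qubits, each prepared as $R_{Y}(\theta_{j})|0\rangle$ with
$\theta_{j}=\pi/4$, and $B=\sqrt p$ identical samples with label $-1$. Every $V_{c}$
and every $G_{i}$ equals $1/(2p)$, and $\kappa=h=1$. At fixed $\eps$,
Eq.~\eqref{eq:SL} gives $S=\Theta(p^{1/2})$, while part (c) shows that
$S=\Omega(p^{3/4})$ is necessary.

\subsection*{Why can no other measurement do better?}

Through Eq.~\eqref{eq:shift}, $F$ is a function of the means $\mu_{c}$ and is defined
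for any collection of configuration states $\rho_{c}$. Its derivatives
$J_{c}=\partial F/\partial\mu_{c}$ are
\[
  J_{i0}=\frac{8r_{i}}{B}\,d_{i}d_{i}\T,\qquad
  J_{ij\pm}=\pm\frac{2r_{i}^{2}}{B}\bigl(e_{j}d_{i}\T+d_{i}e_{j}\T\bigr),
\]
so that $\nm{J_{c}}^{2}=A_{c}$. Following Ref.~\cite{SL}, move each state along the
curve
\begin{equation}
  \rho_{c}(t_{c})\propto K_{c}\rho_{c}K_{c},\qquad
  K_{c}=1+\tfrac12t_{c}(f-\mu_{c}).
  \label{eq:curve}
\end{equation}
Write $F(t)$ for the resulting matrix and $U_{\delta}$ for the cube
$\max_{c}|t_{c}|\le\delta$.

\runin{Theorem 2 (no strategy beats the leading fluctuation).}
Fix the model. Consider strategies, one for each $N$, whose expected number of copies
of configuration $c$, averaged over $U_{s/\sqrt N}$, is at most $(\nu_{c}+o(1))N$ for
each fixed $s$. Any estimates $\hat F$ that they produce satisfy
\begin{equation}
  \lim_{s\to\infty}\liminf_{N\to\infty}\;N\sup_{t\in U_{s/\sqrt N}}
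  \E_{t}\nm{\hat F-F(t)}^{2}\;\ge\;\sum_{c}\frac{A_{c}V_{c}}{\nu_{c}}.
  \label{eq:lb}
\end{equation}
For positive $\nu_{c}$, computational-basis readout attains the bound with either
estimator of Theorem~1. In the same local minimax sense, the least total number of
copies that gives relative risk $\eps^{2}$ is
\begin{equation}
  N^{\star}(\eps)=(1+o(1))\,
  \frac{\bigl(\sum_{c}\sqrt{A_{c}V_{c}}\bigr)^{2}}{\eps^{2}\nm{F}^{2}},
  \label{eq:nstar}
\end{equation}
reached with shares $\nu_{c}\propto\sqrt{A_{c}V_{c}}$.

\medskip
The hypothesis covers fixed counts and counts chosen from earlier outcomes. The states
may be pure or mixed. The proof uses two facts: each copy adds a bounded amount to the
squared speed at which the laboratory's state changes with $t$, and the mean of an
accurate estimate must keep pace with $F(t)$ across the cube.

\section*{Discussion}

The original proof of Theorem~1 is already elementary. What the identity removes is
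the need to compute the error three times, and the need to handle the matrix entry by
entry (Table~\ref{tab:compare}). The bounds of part (c) have no counterpart in
Ref.~\cite{SL}, and they are not needed to reach Eq.~\eqref{eq:SL} at the precision
claimed there. For Theorem~2 the argument below replaces the outside theorems of the
original proof by a direct calculation, and it gives an inequality at finite $N$.

\begin{table}[tbp]
\centering\small
\caption{\textbf{The two proofs side by side.}}
\label{tab:compare}
\begin{tabular}{@{}>{\raggedright\arraybackslash}p{2.6cm}
>{\raggedright\arraybackslash}p{6.3cm}>{\raggedright\arraybackslash}p{5.1cm}@{}}
\toprule
Statement & Ref.~\cite{SL} & This paper\\
\midrule
Exact risk & Mean and variance of each entry, from mixed fourth moments &
Eq.~\eqref{eq:id} with $x=y$\\
Leading order & A second expansion, in the gradient noise, with a remainder &
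Lowest term of the exact formula\\
Split-shot estimator & A third argument; exact risk not written out &
Eq.~\eqref{eq:id} with $x,y$ independent\\
Lower bound & Logarithmic derivatives, Braunstein--Caves, a smooth prior,
multivariate van Trees & Pythagoras, Cauchy--Schwarz, an average over a cube\\
Adaptive counts & Chain rule for Fisher information & No separate step\\
\bottomrule
\end{tabular}
\end{table}

The scope is that of the original theorems. The identity is special to the Frobenius
norm, and the polynomial form depends on squared loss and a linear readout. Theorem~2
concerns a fixed model and strategies that do not exploit the structure of the
circuit. Our results are mathematical and do not bear on the hardware measurements of
Ref.~\cite{SL}.

\section*{Methods}

\subsection*{Notation and standard tools}

Matrices carry the Frobenius norm and inner product, and $|x|$ is the Euclidean norm
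of a real vector. For a random matrix, $\Var X=\E\nm{X}^{2}-\nm{\E X}^{2}$; like the
scalar variance, it adds over independent summands. Cumulants are denoted by $k_{m}$.
They add over independent summands too, and $k_{m}$ is homogeneous of degree $m$. A
scalar $Y=k_{1}+e$, with $e$ centred, has
\begin{equation}
  \Var(Y^{2})=\Var(2k_{1}e+e^{2})=4k_{1}^{2}k_{2}+4k_{1}k_{3}+k_{4}+2k_{2}^{2}.
  \label{eq:square}
\end{equation}
To describe a general strategy we use the dilation theorem for
measurements~\cite{ozawa}: every quantum instrument can be realised as an isometry
into a larger system followed by a projective measurement of the added part.

\subsection*{Proof of Theorem 1}

The identity is, for $x,y\in\mathbb{R}^{p}$,
\begin{equation}
  \bigl\lVert\tfrac12(xy\T+yx\T)\bigr\rVert^{2}
  =\tfrac12\bigl(|x|^{2}|y|^{2}+(x\cdot y)^{2}\bigr).
  \label{eq:id}
\end{equation}
Either estimator is the mean of $B$ independent matrices $X_{i}$, so its risk is its
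squared bias plus $B^{-2}\sum_{i}\Var X_{i}$. We treat one sample and suppress $i$,
writing $|d|^{2}$ for its signal. The variables $a,b_{1},\dots,b_{p}$ use disjoint
shots and are independent. Hence $\E\hat g=2rd=g$ and
\[
  M:=\E\,\hat g\hat g\T=4\alpha\,(dd\T+W).
\]
Subtracting $gg\T=4r^{2}dd\T$ and averaging over samples gives $D$.

\runin{Standard estimator.}
Take $x=y=\hat g$ in Eq.~\eqref{eq:id}. Since $\E|\hat g|^{2}=\tr M$,
\[
  \Var X=\E|\hat g|^{4}-\nm{M}^{2}
        =\bigl[(\tr M)^{2}-\nm{M}^{2}\bigr]+\Var\bigl(|\hat g|^{2}\bigr).
\]
The bracket is $\sum_{j\ne j'}(M_{jj}M_{j'j'}-M_{jj'}^{2})=16P$. The last term is
$16Q$, because $|\hat g|^{2}=4a^{2}\sum_{j}b_{j}^{2}$ and independent scalars obey
$\Var(YZ)=\Var(Y)(\E Z)^{2}+\E[Y^{2}]\Var Z$. This proves Eq.~\eqref{eq:exact}. For
$m\ge2$, the $m$th cumulant of $a$ or $b_{j}$ is $S^{1-m}$ times a fixed combination
of single-shot $m$th cumulants. By Eq.~\eqref{eq:square}, $\Var(a^{2})$,
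$\Var(b_{j}^{2})$ and $\E a^{4}=\alpha^{2}+\Var(a^{2})$ have degree at most three in
$1/S$. Part (a) follows.

\runin{Split-shot estimator.}
Take for $x$ and $y$ the two independent half-shot estimates. Each has mean $g$, so
$\E X=gg\T$. Each has second-moment matrix $M'=4\beta(dd\T+2W)$ with
$\beta=r^{2}+2\tau$. Now Eq.~\eqref{eq:id} gives
\begin{align*}
  \Var X&=\tfrac12\bigl[(\tr M')^{2}+\nm{M'}^{2}\bigr]-|g|^{4}\\
  &=16(\beta^{2}-r^{4})|d|^{4}
   +32\beta^{2}\bigl[\,|d|^{2}\tr W+d\T Wd+(\tr W)^{2}+\nm{W}^{2}\bigr],
\end{align*}
which has degree at most four in $1/S$.

\runin{Leading order.}
Up to $O(S^{-2})$ we have $P=2r^{4}\sum_{j}(|d|^{2}-d_{j}^{2})\omega_{j}$ and
$Q=4r^{2}\tau|d|^{4}+4r^{4}\sum_{j}d_{j}^{2}\omega_{j}$. Both estimators therefore
satisfy
\[
  \Var X=64r^{2}|d|^{4}\tau+32r^{4}\sum_{j}(|d|^{2}+d_{j}^{2})\,\omega_{j}+O(S^{-2}).
\]
The implied constant depends only on $p$ and the size of the labels, since shots lie in
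$[-1,1]$. Inserting $\tau$ and $\omega_{j}$ and summing over samples proves (b). When
every $V_{c}=V$,
\begin{equation}
  \sum_{c}A_{c}V_{c}=\frac{16V}{B}\Bigl[(p+1)\,\ol{r_{i}^{4}G_{i}}
     +4\,\ol{r_{i}^{2}G_{i}^{2}}\Bigr],\qquad
  SD\to2V\Bigl[\ol{r_{i}^{2}}\,I+2\,\ol{d_{i}d_{i}\T}\Bigr].
  \label{eq:equal}
\end{equation}
Keeping the highest order in $p$ and dividing by
$\nm{F}^{2}=16\kappa^{2}(\ol{r_{i}^{2}G_{i}})^{2}$ gives the two terms of
Eq.~\eqref{eq:SL}, with $G'$ for $G$ in the bias term.

\runin{Uniform bounds.}
For (c), put $\sigma^{2}=V/S$ and $u_{i}=G_{i}+p\sigma^{2}/4$. By the definitions,
\[
  \nm{F}^{2}\,\Phi(S)=\bigl(2\sqrt p\,\sigma^{2}\,\ol{r_{i}^{2}}\bigr)^{2}
      +\frac{16}{B}\,p\sigma^{2}\,\ol{r_{i}^{4}u_{i}}.
\]
The numbers $\tau_{i}$ and $2\omega_{ij}$ lie between $(1-\eta)\sigma^{2}$ and
$(1+\eta)\sigma^{2}$. So each diagonal entry of $D$ is at least
$2(1-\eta)\sigma^{2}\ol{r_{i}^{2}}$, and
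$P_{i}\ge(1-\eta)^{3}p\sigma^{2}r_{i}^{4}u_{i}$. As $Q_{i}\ge0$, this is the lower
bound.

Now let $S\ge S_{0}$; all implied constants below are absolute. We have
$\sigma^{2}\le\eta\ell$, hence $\alpha_{i}\le r_{i}^{2}+2\eta\ell$ and
$u_{i}\le2\eta p\ell$. Since $G\le\eta\sqrt p\,\ol{r_{i}^{2}}$, the triangle
inequality gives
\[
  \nm{D}\le(1+\eta)\,\sigma^{2}\bigl(2\sqrt p\,\ol{\alpha_{i}}+4G\bigr)
        \le(1+O(\eta))\,2\sqrt p\,\sigma^{2}\,\ol{r_{i}^{2}}.
\]
The kurtosis condition gives $k_{4}\le k_{2}^{2}$ for $Y=a_{i}$ and $Y=b_{ij}$, and so
$\Var(Y^{2})\le2\Var(2k_{1}e)+2\Var(e^{2})\le8k_{2}\E Y^{2}$. In particular
$\E a_{i}^{4}\le9\alpha_{i}^{2}$. Using also $G_{i}+\tr W_{i}\le3u_{i}$ and
$1\le\eta p$,
\[
  P_{i}\le(1+\eta)^{2}p\sigma^{2}u_{i}\alpha_{i}^{2},\qquad
  Q_{i}=O(\sigma^{2})\,(\alpha_{i}u_{i}^{2}+\alpha_{i}^{2}u_{i})
       =O(\eta)\,p\sigma^{2}u_{i}\,(\ell\alpha_{i}+\alpha_{i}^{2}).
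\]
Weight the samples by $u_{i}$. The weighted mean of $r_{i}^{2}$ is at least $\ell$, by
the choice of $\ell$, and so is its weighted root mean square $\lambda$. The weighted
root mean square of $\alpha_{i}$ is then at most $(1+2\eta)\lambda$, and the weighted
mean of $\ell\alpha_{i}$ is at most $2\lambda^{2}$. Hence
$\ol{P_{i}+Q_{i}}\le(1+O(\eta))\,p\sigma^{2}\,\ol{r_{i}^{4}u_{i}}$, which completes the
upper bound. Finally, $\Phi$ is a sum of three positive terms, and requiring each to
be of order at most $\eps^{2}$ gives the three terms of $S_{\eps}$.\hfill$\square$

\subsection*{Proof of Theorem 2}

\emph{The curves.} Let $\phi_{c}$ purify $\rho_{c}$, and put
$\xi_{c}=\frac12(f-\mu_{c})\phi_{c}$. Then $\xi_{c}\perp\phi_{c}$ and
$\nm{\xi_{c}}^{2}=V_{c}/4$. The unit vector $\psi_{c}(t_{c})$ along
$\phi_{c}+t_{c}\xi_{c}$ purifies the state in Eq.~\eqref{eq:curve}. It is $\phi_{c}$
turned towards $\xi_{c}$ by the angle $\arctan(t_{c}\nm{\xi_{c}})$, so
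\[
  \psi_{c}'\perp\psi_{c},\qquad \nm{\psi_{c}'}^{2}\le V_{c}/4 .
\]
At $t_{c}=0$ the mean of $f$ has derivative
$2\operatorname{Re}\langle\xi_{c},f\phi_{c}\rangle=V_{c}$. Thus
$\partial_{c}F(0)=V_{c}J_{c}$, where $\partial_{c}=\partial/\partial t_{c}$.

\emph{The strategies.} Dilate all measurements and keep their records. The state of the
laboratory is then a unit vector $\Psi$, at first independent of $t$. In each round
the record splits $\Psi$ into orthogonal parts: $\Psi_{c}$, on which configuration $c$
is requested, and a part on which the strategy has stopped. A copy of $\psi_{c}$ is
attached to each $\Psi_{c}$ and an isometry is applied. Neither the splitting nor the
isometry depends on $t$. The expected count $\E_{t}N_{c}$ is the sum of
$\nm{\Psi_{c}}^{2}$ over rounds, and each entry of $\hat F$ is a self-adjoint operator
on the final space.

Let $R_{\delta}$ be the supremum of the risk over $U_{\delta}$. We may assume $\hat F$
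bounded, since projecting it on a ball that contains every $F(t)$ cannot increase the
error. We may also assume a bounded number of rounds. Indeed, the probability of
exceeding a given number is continuous in $t$ and decreases to zero, uniformly on
$U_{\delta}$ by Dini's theorem, so a late cut-off with output $0$ changes $R_{\delta}$
arbitrarily little and raises no count. Then $\Psi$ and $\tilde F(t)=\E_{t}\hat F$ are
smooth in $t$.

\emph{Pythagoras.} Let a dot denote $\sum_{c}z_{c}\partial_{c}$ for real $z_{c}$.
Attaching a copy turns $\dot\Psi_{c}$ into
$\dot\Psi_{c}\otimes\psi_{c}+z_{c}\Psi_{c}\otimes\psi_{c}'$, and these two terms are
orthogonal. A round therefore adds at most
$\frac14\sum_{c}z_{c}^{2}V_{c}\nm{\Psi_{c}}^{2}$ to $\nm{\dot\Psi}^{2}$. At the end,
\[
  4\nm{\dot\Psi}^{2}\le\sum_{c}z_{c}^{2}V_{c}\,\E_{t}N_{c}.
\]

\emph{Cauchy--Schwarz.} Since $\operatorname{Re}\langle\dot\Psi,\Psi\rangle=0$, each
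entry obeys
\[
  \sum_{c}z_{c}\partial_{c}\tilde F_{jj'}
  =2\operatorname{Re}\bigl\langle\dot\Psi,(\hat F_{jj'}-F_{jj'}(t))\Psi\bigr\rangle
  \le2\nm{\dot\Psi}\,\bigl(\E_{t}(\hat F_{jj'}-F_{jj'}(t))^{2}\bigr)^{1/2}.
\]
Fix real matrices $T_{c}$ and use $z_{c}=(T_{c})_{jj'}$ for the entry $jj'$. Summing
over entries, with Cauchy--Schwarz once more, gives on $U_{\delta}$
\[
  \sum_{c}\langle T_{c},\partial_{c}\tilde F\rangle
  \le\sqrt{R_{\delta}}\,\Bigl(\sum_{c}\nm{T_{c}}^{2}V_{c}\,\E_{t}N_{c}\Bigr)^{1/2}.
\]

\emph{Averaging.} Write $\av$ for the uniform average over $U_{\delta}$. The bias
$\tilde F-F$ has norm at most $\sqrt{R_{\delta}}$ on the cube. The average of its
derivative in $t_{c}$ is the difference of its averages on two opposite faces, divided
by $2\delta$, and so has norm at most $\sqrt{R_{\delta}}/\delta$. By concavity of the
square root,
\begin{equation}
  \sum_{c}\langle T_{c},\av\partial_{c}F\rangle
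  \le\sqrt{R_{\delta}}\,\Bigl[\Bigl(\sum_{c}\nm{T_{c}}^{2}V_{c}\av\E_{t}N_{c}\Bigr)^{1/2}
     +\frac1\delta\sum_{c}\nm{T_{c}}\Bigr].
  \label{eq:finite}
\end{equation}
Take $\delta=s/\sqrt N$ and $T_{c}=J_{c}/\nu_{c}$, and put
$\Lambda=\sum_{c}A_{c}V_{c}/\nu_{c}$. (A zero $\nu_{c}$ may be replaced by a positive
one that is sent to zero afterwards.) As $N\to\infty$, Eq.~\eqref{eq:finite} becomes
\[
  \Lambda-o(1)\le\sqrt{NR_{\delta}}\,
  \Bigl(\sqrt\Lambda+o(1)+\frac1s\sum_{c}\nm{T_{c}}\Bigr).
\]
Letting $s\to\infty$ proves Eq.~\eqref{eq:lb}. If only the total expected count is
limited to $N$, take $T_{c}=J_{c}/\sqrt{A_{c}V_{c}}$, or $0$ when $A_{c}V_{c}=0$. The
square root in the bracket is then at most $\sqrt N$, and the same limits bound
$NR_{\delta}$ below by $(\sum_{c}\sqrt{A_{c}V_{c}})^{2}$. This is the lower bound in
Eq.~\eqref{eq:nstar}.

\emph{Attainment.} The proof of Theorem~1a,b applies equally when configuration $c$
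has its own count $N_{c}=\nu_{c}N+O(1)$. Both risks are then
$\sum_{c}A_{c}V_{c}/N_{c}+O(N^{-2})$, uniformly in $t$. Because $A_{c}$ and $V_{c}$ are
continuous in $t$, Eq.~\eqref{eq:lb} is attained. The shares
$\nu_{c}\propto\sqrt{A_{c}V_{c}}$, with any zero share approached from above, give
Eq.~\eqref{eq:nstar}.\hfill$\square$

\medskip
The homogeneous form quoted in Ref.~\cite{SL} follows by substitution. If every
$V_{c}=V$ and every $G_{i}=G=O(\ol{r_{i}^{2}})$, Eq.~\eqref{eq:A} gives
$\sum_{c}\sqrt{A_{c}V_{c}}=p\,\ol{r_{i}^{2}}\sqrt{32VG}\,(1+O(1/p))$. Up to factors
$1+O(1/p)$, then, $N^{\star}$ is $2p^{2}V/(\eps^{2}\kappa^{2}G)$ as $\eps\to0$, and by
Eq.~\eqref{eq:equal} equal counts cost $h$ times as much.

\end{document}
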